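# The Gauss–Markov Oracle for Commuting Variance Components Costs an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

The best linear unbiased prediction (BLUP) in a nonparametric mixed-effects model requires the covariance of the random effects, but not their distribution. This article determines the cost of not knowing that covariance when the errors are Gaussian with known covariance and the random effects have $k$ commuting variance components. The loss is squared error for the observed signal. One nonlinear estimator is shown to match every BLUP, at every signal, up to an additive $C\sigma^2k\log\log(16+D/k)$, where $D$ is the number of degrees of freedom of that BLUP. With $n$ observations and $2\le k\le n$, the minimax regret in the worst such model has exact order $\sigma^2k\log\log(16n/k)$. Estimating the variance components cannot achieve this: in some commuting models with $k=2$, every empirical BLUP has regret at least $c\sigma^2\log n$. In some noncommuting models, every estimator does.

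*AMS subject classifications:* 62G05, 62C20, 62J07.

*Key words and phrases:* nonparametric mixed-effects; Gauss–Markov theorem; BLUP; variance components; oracle inequality; minimax regret; Stein estimation.

## 1. INTRODUCTION

Suppose that a process $Y$ is generated by

$$Y=Af+\sigma\varepsilon,\qquad f(t)=\sum_{l=1}^m\beta_l\phi_l(t)+Z(t). \tag{1.1}$$

Here $A$ is a known linear mapping, the $\phi_l$ are known functions, and the $\beta_l$ are unknown fixed effects. The random effect $Z$ has mean zero, is independent of the error process $\varepsilon$, and has covariance kernel

$$E[Z(s)Z(t)]=\sigma^2\sum_{j=1}^k\theta_j\mathscr W_j(s,t),\qquad \theta\in[0,\infty)^k. \tag{1.2}$$

The kernels $\mathscr W_j$ are known. The variance components $\theta_j$ and the distribution of $Z$ are not.

For known $\theta$, Huang and Lu (2001) obtained the BLUP of $f$, extending the parametric theorem of Harville (1976). They proposed to regard it as an oracle that directs the search for nonlinear estimators when $\theta$ is unknown. This raises two questions. How closely can an estimator approach the oracle, if the random effects satisfy only the second-moment assumptions of the Gauss–Markov theorem? Is it enough to substitute an estimate of $\theta$?

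Substitution gives an *empirical BLUP*. Its classical theory consists of approximations under normality (Kackar and Harville, 1984; Prasad and Rao, 1990; Das, Jiang and Rao, 2004). Bounds for arbitrary signals come from the theory of ordered smoothers and aggregation. For $k=1$ the excess risk can be kept below $C\sigma^2$ (Bellec and Yang, 2019). For $k\ge2$ the BLUPs are no longer ordered, and aggregation over a grid of polynomial size in each component costs order $\sigma^2k\log n$.

Both questions are answered here for Gaussian errors with known covariance, squared error in $Af$, and commuting components. The worst-case price of the oracle is of order

$$\sigma^2k\log\log(16n/k),\qquad 2\le k\le n.$$

The upper bound holds for every fixed signal. It also holds in infinite dimensions, with $n$ replaced by the degrees of freedom of the oracle. Empirical BLUPs can be forced to pay $\sigma^2\log n$, however $\theta$ is estimated. The optimal order is attained by averaging over covariances that lie outside model (1.2).

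Section 2 gives the estimator and the oracle inequality, and Section 3 constructs the mixing distribution. Section 4 contains the lower bounds. Section 5 shows that commutation cannot be dropped. Section 6 closes with examples and discussion.

## 2. THE GAUSS–MARKOV ORACLE INEQUALITY

2.1. *Preliminaries.* The following notation and assumptions are used throughout.

- The level $\sigma$ is known, and $\varepsilon$ is a centered Gaussian process with known covariance kernel. Its reproducing kernel Hilbert space $\mathscr H$ is separable. An estimate $\hat g$ of $Af$ has loss $\|\hat g-Af\|_{\mathscr H}^2$.
- The $A\phi_l$ are linearly independent elements of $\mathscr H$. The projection onto their orthogonal complement is $\Pi$.
- $AZ$ takes values in $\mathscr H$ and has covariance operator $\sigma^2V_\theta$, where $V_\theta=\sum_j\theta_jV_j$. The $V_j$ are known, nonnegative and of trace class.
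- $C$ and $c$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and KL is the Kullback–Leibler divergence. Products of vectors are coordinatewise.

*Commutation condition.* The operators $\Pi V_j\Pi$, $j=1,\dots,k$, commute.

Under this condition the range of $\Pi$ has an orthonormal basis of common eigenvectors $e_i$, $1\le i\le n\le\infty$, with eigenvalues $a_{ij}\ge0$. In the coordinates $Y_i=\langle Y,e_i\rangle/\sigma$ and $\mu_i=\langle Af,e_i\rangle/\sigma$,

$$Y_i=\mu_i+\varepsilon_i,\qquad \varepsilon_i\ \text{independent }N(0,1). \tag{2.1}$$

Put

$$\lambda_i(\theta)=\sum_j\theta_ja_{ij},\qquad r_i(\theta)=\frac1{1+\lambda_i(\theta)},\qquad D(\theta)=\sum_i(1-r_i(\theta)).$$

The best linear predictor of $\varepsilon_i$ is $r_i(\theta)Y_i$. Hence the BLUP of $Af$ keeps $(I-\Pi)Y$, at a risk of $m\sigma^2$, and estimates $\mu_i$ by $\hat\mu_{\theta,i}=(1-r_i(\theta))Y_i$. For fixed $\mu$, the risk of $\hat\mu_\theta$ is

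$$R(\theta,\mu)=\sum_i\{r_i(\theta)^2\mu_i^2+(1-r_i(\theta))^2\}.$$

Under (1.2), $E\mu_i^2=\lambda_i(\theta)$, and so $ER(\theta,\mu)=D(\theta)$.

2.2. *The oracle inequality.* First let $n$ be finite. For $p\in(0,2]^n$ and $q\in[0,2]^n$ define

$$u_p(y)=\prod_ip_i^{1/4}e^{-p_iy_i^2/4},\qquad G_q(y)=\sum_i(2q_i-q_i^2y_i^2),\qquad p^+=p+\frac{q^2-p^2}{8}.$$

Up to a constant, $u_p$ is the square root of the Gaussian density with precisions $p_i$. The linear estimator $Y-qY$ has risk $n-EG_q(Y)$. The vector $p^+$ again belongs to $(0,2]^n$.

Let $\pi_p(dq)$ be a Markov kernel. Start a chain at $P_0=(1,\dots,1)$, and move from $p$ to $p^+$ with $q$ drawn from $\pi_p$. Set $\nu=\sum_{t\ge0}2^{-t}\operatorname{law}(P_t)$. The estimator is

$$\hat\mu=Y-\bar p(Y)\,Y,\qquad \bar p(y)=\frac{\int p\,u_p(y)\,\nu(dp)}{\int u_p(y)\,\nu(dp)}. \tag{2.2}$$

The key lemma reduces its risk to an approximation problem that involves neither the signal nor the data. It uses the scalar function

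$$d(p,q)=8\log\Big(1+\frac{q^2-p^2}{8p}\Big)-2(q-p).$$

LEMMA 2.1. *Fix $r\in[0,1]^n$ and $B\ge0$. Suppose that for every $p\in(0,2]^n$ there is a law $\kappa$ for $q$ under which*

$$Eq_i^2\le r_i^2\quad\text{for all }i, \tag{2.3}$$

$$32\,\mathrm{KL}(\kappa\|\pi_p)+2\sum_i(r_i-Eq_i)\le E\sum_id(p_i,q_i)+B. \tag{2.4}$$

*Then, for every $\mu$,*

$$E|\hat\mu-\mu|^2\le E|Y-rY-\mu|^2+B+32\log2.$$

*Proof.* Write $u=\int u_p\,d\nu$ and $\omega_y(dp)=u_p(y)\nu(dp)/u(y)$. The field $g(y)=\bar p(y)y$ equals $-2\nabla\log u$. It is smooth, and it and its first derivatives grow at most polynomially. Since $-4\Delta u_p=G_pu_p$,

$$2\operatorname{div}g-|g|^2=-4\Delta u/u=\int G_p\,d\omega_y.$$

Gaussian integration by parts gives

$$E|\hat\mu-\mu|^2=n-E\int G_p(Y)\,\omega_Y(dp). \tag{2.5}$$

The definitions imply the identity

$$32\log\frac{u_{p^+}(y)}{u_p(y)}=G_q(y)-G_p(y)+\sum_id(p_i,q_i).$$

By (2.3), $E_\kappa G_q\ge G_r-2\sum_i(r_i-E_\kappa q_i)$. The inequality $\log\int e^F d\pi_p\ge E_\kappa F-\mathrm{KL}(\kappa\|\pi_p)$ and (2.4) therefore yield

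$$\int u_{p^+}\,\pi_p(dq)\ge u_p\exp\{(G_r-G_p-B)/32\}.$$

By the construction of $\nu$, $2u\ge\iint u_{p^+}\,\pi_p(dq)\,\nu(dp)$. Consequently

$$2\ge\int\exp\{(G_r(y)-G_p(y)-B)/32\}\,\omega_y(dp).$$

Jensen's inequality shows that $\int G_p\,d\omega_y\ge G_r(y)-B-32\log2$ for every $y$. Substitute this in (2.5). Q.E.D.

The next lemma is proved in Section 3.

LEMMA 2.2. *For every nonnegative $n\times k$ array $(a_{ij})$ there is a kernel $\pi$ such that, for every $\theta$, the hypothesis of Lemma 2.1 holds with $r=r(\theta)$ and $B=Ck\log\log(16+D(\theta)/k)$.*

THEOREM 2.3 (Gauss–Markov Oracle Inequality). *In model (2.1), let $n\le\infty$, $a_{ij}\ge0$ and $\sum_ia_{ij}<\infty$ for $j=1,\dots,k$. There is an estimator $\hat\mu$ such that, for every $\mu\in\ell_2$,*

$$E|\hat\mu-\mu|^2\le\inf_{\theta\in[0,\infty)^k}\Big\{R(\theta,\mu)+Ck\log\log\Big(16+\frac{D(\theta)}k\Big)\Big\}. \tag{2.6}$$

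*Proof.* For finite $n$, combine Lemmas 2.1 and 2.2.

For $n=\infty$, let $\hat\mu^{(N)}$ be the estimator for the first $N$ coordinates, extended by zero. It satisfies (2.6) with the additional term $\sum_{i>N}\mu_i^2$. Write $\mathbb P_\mu$ for the law of the data. Taking $\mu=0$ and $\theta=0$ shows that the sequence is bounded in $L_2(\mathbb P_0;\ell_2)$.

By weak compactness and Mazur's lemma, some sequence of convex combinations, with smallest index tending to infinity, converges $\mathbb P_0$-almost surely to a limit $\hat\mu$. For $\mu\in\ell_2$ we have $\mathbb P_\mu\ll\mathbb P_0$. Convexity of the loss and Fatou's lemma now give (2.6). Q.E.D.

Averaging over the random effects gives the statement for the original model.

COROLLARY 2.4. *Under the assumptions of Section 2.1, including commutation, there is an estimator $\hat g$ such that*

$$E\|\hat g-Af\|_{\mathscr H}^2\le E\|A\hat f_{BLUP}-Af\|_{\mathscr H}^2+C\sigma^2k\log\log(16+D(\theta)/k)$$

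*for all $\beta$, all $\theta$, and all distributions of $Z$ satisfying (1.2). The BLUP on the right uses the true $\theta$ and has risk $\sigma^2(m+D(\theta))$.*

The closest earlier results concern ordered smoothers, which cover $k=1$. Take $\sigma=1$ and let $R^*$ be the oracle risk. Kneip (1994) obtained a remainder of order $1+\sqrt{R^*}$. Chernousova, Golubev and Krymova (2013) reduced it to $\log(2+R^*)$, and Bellec and Yang (2019) to a constant. For a union of ordered families, the last bound grows with the logarithm of their number. General aggregation bounds grow with the logarithm of the number of candidates (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018).

The risk formula behind (2.5) is due to Stein (1981), and George (1986) used such formulas to combine shrinkage estimators. The change of measure is standard in PAC-Bayesian analysis (Catoni, 2004). The new element in Lemma 2.1 is the chain. It allows the oracle to be described relative to the current state $p$, and it supplies the term $d(p,q)$ to pay for that description.

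## 3. THE CONSTRUCTION OF THE KERNEL

Two lower bounds for $d$ are needed.

LEMMA 3.1. *For $0<p\le2$ and $0\le q\le2$,*

$$d(p,q)\ge\tfrac1{10}\min\{(q-p)^2/p,\ p\}. \tag{3.1}$$

*If $q\ge Kp$ with $K\ge2$, then also*

$$d(p,q)\ge\tfrac1{20}\,q\log K. \tag{3.2}$$

*Proof.* Let $x=(q-p)/4$ and $w=(q-p)^2/p$. Then $|x|\le1/2$ and $x^2\le w/8$. Since $e^x\le1+x+0.6x^2$ in this range,

$$1+\frac{q^2-p^2}{8p}=1+x+\frac w8\ge e^x+\frac w{20}\ge e^x\Big(1+\frac w{40}\Big).$$

Thus $d(p,q)\ge8\log(1+w/40)\ge\frac15\log(1+w)$. Inequality (3.1) follows from $\log(1+z)\ge z/2$ on $[0,2]$. If $q\ge Kp$, then $w\ge Kq/4$, and concavity gives

$$\log(1+w)\ge\tfrac q2\log(1+K/2)\ge\tfrac q4\log K.$$

This proves (3.2). Q.E.D.

*Proof of Lemma 2.2.* Fix $p$. The vector $q$ will be a Borel function of $p$ and a random *message*. The message has a *reference law*, which does not depend on $\theta$ and induces $\pi_p$. It also has a *$\theta$-law*, which induces $\kappa$. The divergence between these two laws bounds $\mathrm{KL}(\kappa\|\pi_p)$. All expectations below are under the $\theta$-law.

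Small absolute constants $\tau\le1/64$ and $\gamma$ are chosen in Step 4. Write $r=r(\theta)$, $D=D(\theta)$, and

$$x_i=(p_i-1,\,p_ia_{i1},\dots,p_ia_{ik})^T,\qquad \vartheta=(1,\theta_1,\dots,\theta_k)^T,$$

$$v_i=x_i^T\vartheta=p_i/r_i-1>-1,\qquad S=\sum_ip_i\min(v_i^2,1).$$

*Step 1. A noisy description of $v$.* The first part of the message is $(N,\xi,U)$. Under the reference law, the $N_i$ are independent Poisson variables with means $\gamma p_i$. Given $N$, the vector $\xi$ is normal with mean zero and covariance $H=\sum_iN_ix_ix_i^T$. The variable $U$ is independent and uniform on $[1/4,1/2]$.

The $\theta$-law differs in two ways: $N_i=0$ whenever $v_i>1$, and $\xi$ has conditional mean $H\vartheta$. The divergence of this part is

$$\gamma\sum_{v_i>1}p_i+\frac\gamma2\sum_{v_i\le1}p_iv_i^2\le\gamma S. \tag{3.3}$$

Let $H^\dagger$ be the Moore–Penrose inverse and put $\tilde v_i=x_i^TH^\dagger\xi$. Put $t_i=x_i^TH^\dagger x_i$ if $x_i$ is in the range of $H$, and $t_i=\infty$ otherwise. When $t_i<\infty$, the conditional law of $\tilde v_i$ given $N$ is normal with mean $v_i$ and variance $t_i$.

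Increasing $N_i$ by one changes $t_i$ into $t_i/(1+t_i)$, read as $1$ when $t_i=\infty$. A Poisson variable $X$ satisfies $E[XF(X)]=EX\cdot EF(X+1)$. Hence

$$\sum_{v_i\le1}\gamma p_i\,E\frac{t_i}{1+t_i}=E\sum_{N_i>0}N_it_i=E\operatorname{rank}H\le k+1,$$

and therefore

$$\sum_{v_i\le1}p_i\,E\min(t_i,1)\le4k/\gamma. \tag{3.4}$$

*Step 2. Regular coordinates.* Call $i$ *regular* if $t_i\le\tau$ and $|\tilde v_i|\le U$. Let $I$ be the set of the remaining coordinates, and let $M=\sum_{i\in I}p_i$. For regular $i$ set

$$q_i=(1-14t_i)\min\{p_i/(1+\tilde v_i),\,2\}.$$

Condition on $N$, suppose that $t_i\le\tau$, and omit the index $i$. On the regular event $\mathcal E$ we have $p/(1+\tilde v)=r\rho$, where $\rho-1=(v-\tilde v)/(1+\tilde v)$. Thus

$$E[(\rho-1)^2;\mathcal E]\le4t.$$

The function $F(z)=P(U\ge|z|)/(1+z)$, taken as zero outside $[-1/2,1/2]$, is $12$-Lipschitz. Gaussian integration by parts gives

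$$|E[\rho-1;\mathcal E]|=|E(\tilde v-v)F(\tilde v)|\le12t.$$

It follows that $E[\rho^2-1;\mathcal E]\le28t$. Off $\mathcal E$, Step 3 will ensure $0\le q\le(1-14\tau)r$. Therefore

$$E[q^2\mid N]\le r^2(1-14t)^2(1+28t)\le r^2.$$

When $t>\tau$ the coordinate lies in $I$, so $q\le r$. This proves (2.3).

On $\mathcal E$ we have $q=r(1-14t)\bar\rho$ with $\bar\rho=\min(\rho,2/r)$. Since $r\le1$, both $\rho-\bar\rho\le(\rho-1)^2$ and $|\bar\rho-1|\le|\rho-1|$ hold. Still conditionally on $N$, this gives

$$E[r-q;\mathcal E]\le30\,tr,\qquad E[(r-q)^2;\mathcal E]\le15\,tr^2. \tag{3.5}$$

*Step 3. The remaining coordinates.* Put $K_\ell=4^{2^\ell}$ for $\ell\ge-1$. The second part of the message consists of a cutoff $K\in\{\infty,K_0,K_1,\dots\}$ and positive integers $\iota_1,\dots,\iota_k$. Number the possible cutoffs $1,2,\dots$ in the order just listed. Under the reference law these $k+1$ integers are independent of each other and of the first part. Each takes the value $z$ with probability $1/(z(z+1))$.

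The message is decoded as follows. Let $b_{i0}=1+1/(Kp_i)$. For $j=1,\dots,k$ in turn, define the continuous nondecreasing function

$$\Psi_j(z)=\sum_{i\in I}\Big(\frac1{b_{i,j-1}}-\frac1{b_{i,j-1}+za_{ij}}\Big),\qquad z\ge0,$$

and set

$$\underline\theta_j=\min\{z:\Psi_j(z)=\iota_j-1\},\qquad \bar\theta_j=\sup\{z:\Psi_j(z)\le\iota_j\},\qquad b_{ij}=b_{i,j-1}+\underline\theta_ja_{ij}.$$

The value $\bar\theta_j=\infty$ is allowed, with $\infty\cdot0=0$. For $i\in I$ put

$$\bar r_i=\min\{r_i(\bar\theta),Kp_i\},\qquad q_i=(1-14\tau)\bar r_i.$$

If some $\underline\theta_j$ is undefined, put $q_i=0$ on $I$.

Under the $\theta$-law, $K$ is chosen as described below and $\iota_j=\lfloor\Psi_j(\theta_j)\rfloor+1$. Then $\underline\theta\le\theta\le\bar\theta$, so $q_i\le(1-14\tau)r_i$, as was used in Step 2. Summing over $j$ telescopes:

$$\sum_j(\iota_j-1)=\sum_{i\in I}\Big(\frac1{b_{i0}}-\frac1{b_{ik}}\Big)\le\begin{cases}KM,&K<\infty,\\ D,&K=\infty.\end{cases} \tag{3.6}$$

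The derivative of $\lambda\mapsto\min\{(1+\lambda)^{-1},Kp_i\}$ is at most $4(b_{i0}+\lambda)^{-2}$ in absolute value. Change $\underline\theta$ into $\bar\theta$ one coordinate at a time. At the $j$th change, $b_{i0}$ plus the contributions of the other coordinates is at least $b_{i,j-1}$. Hence

$$\sum_{i\in I}\{\min(r_i,Kp_i)-\bar r_i\}\le4\sum_j\{\Psi_j(\bar\theta_j)-\Psi_j(\underline\theta_j)\}\le4k. \tag{3.7}$$

To choose $K$, let $L$ be the least nonnegative integer with $K_L\ge D/k$. Write $K'_\ell=K_\ell$ for $\ell\le L$ and $K'_{L+1}=\infty$. Consider the sums

$$s_\ell=\sum_{i\in I}\{\min(r_i,K'_\ell p_i)-\min(r_i,K'_{\ell-1}p_i)\},\qquad1\le\ell\le L+1.$$

Put $C_0=20484$. Let $\ell$ be the largest index with $s_\ell\ge C_0k$, or $0$ if there is none, and take $K=K'_\ell$. By (3.7),

$$\sum_{i\in I}(r_i-\bar r_i)\le(C_0+4)k(L+1). \tag{3.8}$$

If $\ell\ge1$, then (3.7) also gives $\sum_I(\bar r_i-K_{\ell-1}p_i)_+\ge(C_0-4)k$. Each positive term has $q_i\ge\bar r_i/2\ge K_{\ell-1}^{1/2}p_i$. By (3.2),

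$$\sum_{i\in I}d(p_i,q_i)\ge\frac{C_0-4}{80}\,k\log K_{\ell-1}=256\,k\log K_{\ell-1}. \tag{3.9}$$

Under the $\theta$-law, the second part of the message is determined by the first. In both cases of (3.6), $k^{-1}\sum_j(\iota_j+1)\le K_{\ell-1}^2(2+M/k)$. By concavity of the logarithm, the negative logarithm of the reference probability of the second part is at most

$$2\log(L+3)+4k\log K_{\ell-1}+2k\log(2+M/k).$$

Write $\Gamma=E\sum_id(p_i,q_i)$. Combine the last bound with (3.3) and (3.9), using $K_{-1}=2$ when $\ell=0$. This gives

$$32\,\mathrm{KL}(\kappa\|\pi_p)\le\tfrac12\Gamma+32\gamma(S+EM)+C_\gamma k(L+1), \tag{3.10}$$

where $C_\gamma$ denotes a constant depending only on $\gamma$.

*Step 4. Verification of (2.4).* Define the finite quantities

$$Q=E\sum_{i\in I}(r_i-q_i),\qquad W=E\sum_{i\in I}r_i,\qquad T=\sum_ir_i\,E[t_i;\,t_i\le\tau].$$

By (3.5),

$$2\sum_i(r_i-Eq_i)\le60(Q+T). \tag{3.11}$$

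If $|v_i|\le1/2$, then $r_i\le2p_i$. Otherwise $P(i\in I)\ge1/2$, by the symmetry of the normal law. Thus (3.4) gives $T\le8k/\gamma+2\tau W$. Together with (3.8),

$$Q+T\le(C_0+4)k(L+1)+8k/\gamma+16\tau W. \tag{3.12}$$

Three further bounds hold:

$$EM\le64S+\frac{4k}{\gamma\tau},\qquad W\le Q+2EM+30\Gamma,\qquad S\le80\Gamma+8Q+480T. \tag{3.13}$$

For the first, the coordinates with $|v_i|>1/8$ have $\sum p_i\le64S$. For the others, Chebyshev's inequality gives $P(i\in I\mid N)\le\min(t_i,1)/\tau$, and (3.4) applies.

The second follows from $q_i\le2p_i+30\,d(p_i,q_i)$, a consequence of (3.2) with $K=2$.

For the third, omit the index and use (3.1):

$$p\min(v^2,1)\le4\min\{(r-p)^2/p,\,p\}\le80\,d(p,q)+8\min\{(r-q)^2/p,\,p\}.$$

On $I$ the last minimum is at most $r-q$. Off $I$ we have $q\le2p$, and the minimum is at most $4(r-q)^2/r$, as is seen by treating $r\le4p$ and $r>4p$ separately. Now apply (3.5).

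By (3.13), $W\le C_1(\Gamma+Q+T)+8k/(\gamma\tau)$ with $C_1=61440$. Choose $\tau$ so that $16C_1\tau=1/241$. Then (3.12) and (3.13) give

$$Q+T\le\Gamma/240+C_\gamma k(L+1),\qquad S+EM\le5330\,\Gamma+C_\gamma k(L+1).$$

Finally choose $\gamma=1/(128\cdot5330)$. Adding (3.10) and (3.11) yields

$$32\,\mathrm{KL}(\kappa\|\pi_p)+2\sum_i(r_i-Eq_i)\le\Gamma+Ck(L+1).$$

Since $L+1\le C\log\log(16+D/k)$, this is (2.4). Q.E.D.

The sampling argument for (3.4) is a Poisson version of the leverage score argument of Cohen *et al.* (2015).

*Remark 1 (Form of the estimator).* The function $\bar p$ is even in each coordinate, so replacing $1-\bar p_i$ by its positive part does not increase the risk. For finite $n$ the estimator then has the form of a BLUP with estimated variances $(1/\bar p_i-1)_+$. These variances need not have the form $\lambda_i(\theta)$.

*Remark 2 (Unknown components).* Suppose that countably many commuting components are available, with probabilities $w_J$ on their finite nonempty subsets. Mixing the corresponding kernels adds at most $\log(1/w_J)$ to the divergence. Thus one estimator satisfies (2.6) for every $J$ and every $\theta$ supported on $J$, with $k=|J|$ and the additional term $32\log(1/w_J)$.

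## 4. THE LOWER BOUNDS

In this section and the next, $Y=\mu+\varepsilon$ in $\mathbb R^n$ with standard normal errors. The BLUP risk is $D(\theta)=\operatorname{tr}V_\theta(I_n+V_\theta)^{-1}$.

DEFINITION. The *regret* of an estimator is

$$\operatorname{Reg}(\hat\mu)=\sup_\theta\,\sup_P\,\{E|\hat\mu-\mu|^2-D(\theta)\},$$

where $P$ ranges over the laws of $\mu$ with mean zero and covariance $V_\theta$. Let $\mathfrak r(n,k)$ be the supremum of $\inf_{\hat\mu}\operatorname{Reg}(\hat\mu)$ over commuting nonnegative matrices $V_1,\dots,V_k$.

LEMMA 4.1. *Let $w$ be a random index with finitely many values. Suppose that, given $w$, the vector $\mu$ has mean zero and covariance $C_w\preceq V_{\theta(w)}$. Then every estimator satisfies*

$$\operatorname{Reg}(\hat\mu)\ge E|\hat\mu-\mu|^2-ED(\theta(w)).$$

*Proof.* Mix the conditional law of $\mu$, with weight $1-\eta$, and the centered normal law with covariance $\{V_{\theta(w)}-(1-\eta)C_w\}/\eta$, with weight $\eta$. The mixture has covariance exactly $V_{\theta(w)}$. The risk under it is at least $1-\eta$ times the original conditional risk. Average over $w$ and let $\eta\to0$. Q.E.D.

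For any such prior, put $s=E[\varepsilon\mid Y]$. An estimator $Y-g(Y)$ of finite risk satisfies

$$E|Y-g-\mu|^2=n-E\{2\langle g,s\rangle-|g|^2\}\ge n-E|s|^2. \tag{4.1}$$

LEMMA 4.2. *Let $\Lambda=dP_1/dP_0$ and $F\ge0$. Let $X_1\sim P_1$ and $X_2,\dots,X_b\sim P_0$ be independent. Then*

$$E\frac{F(X_1)\Lambda(X_1)}{\sum_j\Lambda(X_j)}\le\frac{4E_0\Lambda^2\cdot E_1F+2E_1(\Lambda F)}{b-1}.$$

*Proof.* By Chebyshev's inequality, the event $\sum_{j\ge2}\Lambda(X_j)<(b-1)/2$ has probability at most $4E_0\Lambda^2/(b-1)$. It is independent of $X_1$. Bound the ratio by $F(X_1)$ on this event, and by $2F(X_1)\Lambda(X_1)/(b-1)$ off it. Q.E.D.

THEOREM 4.3 (Minimax Regret). *For all $2\le k\le n$,*

$$ck\log\log(16n/k)\le\mathfrak r(n,k)\le Ck\log\log(16n/k).$$

*Proof.* The upper bound follows from Theorem 2.3, since $D(\theta)\le n$. For the lower bound, a path of zero coordinates is hidden in a rapidly branching tree. Start with $k=2$.

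*The model.* Put $N_0=1$ and

$$N_j=16^jN_{j-1}^2,\qquad b_j=N_j/N_{j-1},\qquad M_j=4^jN_j.$$

Then $\sqrt{M_j}/b_j=2^{-j}$ and $\log_2N_j=2^{j+3}-4j-8$. Take a tree of depth $L$ in which each node of level $j-1$ has $b_j$ children. The coordinates are the nodes other than the root. Their number $n$ is at most $2^{2^{L+3}}$.

Number the leaves from left to right, and let $[l_v,l'_v]$ be the interval of leaves descending from the node $v$. For $B\ge\max(M_L,2L)$ and a leaf $w$, set

$$a_{v1}=B^{2l_v-1},\qquad a_{v2}=B^{-2l'_v-1},\qquad\theta(w)=(B^{-2w},B^{2w}). \tag{4.2}$$

On the path to $w$ we have $\lambda_v(\theta(w))\le2/B$. Off that path we have $\lambda_v(\theta(w))\ge B$. In particular $D(\theta(w))\le n-L+1$.

*The prior.* Choose $w$ uniformly. Put $\mu_v=0$ on its path. Off the path, let the $\mu_v$ be independent $N(0,M_j-1)$ at level $j$. Lemma 4.1 applies. If $\omega_v$ is the posterior probability that $v$ lies on the path, then

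$$s_v=\omega_vY_v+(1-\omega_v)Y_v/M_j.$$

Writing $v_j$ for the true node of level $j$, we obtain

$$E|s|^2\le2\sum_j\frac{N_j}{M_j}+2\sum_jE[\omega_{v_j}Y_{v_j}^2]. \tag{4.3}$$

*The posterior.* Consider the observations in the subtree rooted at a node $v$ of level $j$. Let $P_1$ be their law when $v$ is on the path, $P_0$ their law when it is not, and $\Lambda_v$ the likelihood ratio. The ratio $\Lambda_v$ is the product of two factors. One is the likelihood ratio of $Y_v$, which is at most $\sqrt{M_j}$. The other is the average of the ratios of the children, or $1$ at a leaf.

Thus $m_j=E_0\Lambda_v^2$ satisfies $m_L\le\sqrt{M_L}$ and $m_j\le\sqrt{M_j}(1+m_{j+1}/b_{j+1})$. Downward induction gives $m_j\le2\sqrt{M_j}$. The same factorization gives $E_1(\Lambda_vY_v^2)\le2\sqrt{M_j}$.

The probability $\omega_v$ is at most $\Lambda_v/\sum_{v'}\Lambda_{v'}$, the sum being over the children of the parent of $v$. By Lemma 4.2,

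$$E[\omega_{v_j}Y_{v_j}^2]\le\frac{12\sqrt{M_j}}{b_j-1}\le13\cdot2^{-j}.$$

Hence (4.3) is at most $27$. By (4.1) and Lemma 4.1, every estimator has regret at least $L-28$.

*General $k$.* Take $\lfloor k/2\rfloor$ independent copies on disjoint sets of coordinates, each with its own two components. Give unused coordinates variance zero. Bayes risks and oracle risks add, so

$$\mathfrak r(n,k)\ge\lfloor k/2\rfloor\{\log_2\log_2(n/k)-32\}$$

whenever the right side is positive. This proves the assertion when $n/k$ exceeds an absolute constant.

For smaller $n/k$, take $a_{ij}=1\{i=j\}$. Choose the $\theta_j$ independently and uniformly from $\{0,1\}$, and let $\mu$ be Gaussian given $\theta$. In each of the first $k$ coordinates the Bayes risk exceeds the mean oracle risk by

$$E\{E(\mu_1\mid Y_1,\theta_1)-E(\mu_1\mid Y_1)\}^2,$$

a positive absolute constant. Thus $\mathfrak r(n,k)\ge ck$. Q.E.D.

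Paths hidden in trees were studied as a detection problem by Arias-Castro *et al.* (2008). Here the other coordinates must also offer almost no gain from shrinkage. This requires $M_j$ to exceed $N_j$, while hiding the path requires $b_j$ to exceed $\sqrt{M_j}$. The two requirements force doubly exponential growth.

THEOREM 4.4 (Empirical BLUP). *For every sufficiently large $n$ there is a commuting model with $k=2$ in which*

$$\operatorname{Reg}(\hat\mu_{\hat\theta})\ge c\log n$$

*for every measurable rule $\hat\theta=\hat\theta(Y)$.*

*Proof.* Let $h\ge3$ and $b=256^h$. Place a block $Y_x$ of $h$ coordinates at each position $x=1,\dots,2b-1$, so that $n=(2b-1)h$. Use (4.2) with $l_v=l'_v=x$ throughout block $x$.

Choose $w$ uniformly among the odd positions. Given $w$, let the coordinates of $\mu$ be independent centered normals. Their variance is $0$ in block $w$, $255$ in the other odd blocks, and $B-1$ in the even blocks. For large $B$, Lemma 4.1 applies and $D(\theta(w))\le n-h+1$.

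Write $\hat r_x=r_x(\hat\theta)$. By (4.1), the risk is $n$ minus the expectation of

$$\sum_x\{2\hat r_x\langle Y_x,s_x\rangle-\hat r_x^2|Y_x|^2\}. \tag{4.4}$$

Let $x^*$ maximize $\hat r_x$ over odd $x$. Pair every other odd $x$ with its even neighbor $x'$ on the side of $x^*$. Each even position is used once. Since $\lambda_x(\hat\theta)$ is convex in $x$, we have $\hat r_{x'}\ge\hat r_x$. Also $|s_x|\le|Y_x|$ and $s_{x'}=Y_{x'}/B$. The pair therefore contributes at most

$$2\hat r_{x'}\Big(|Y_x|^2+\frac{|Y_{x'}|^2}B\Big)-\hat r_{x'}^2|Y_{x'}|^2\le\frac{2|Y_x|^4}{|Y_{x'}|^2}+\frac{2|Y_{x'}|^2}{B^2}.$$

Since $h\ge3$, the right side has expectation $O(1/B)$ for fixed $h$. Take $B$ so large that the sum of these expectations over all neighboring pairs is at most $1$.

Block $x^*$ contributes at most

$$|s_{x^*}|^2\le\frac2{256^2}\max_{x\text{ odd}}|Y_x|^2+2\sum_{x\text{ odd}}\omega_x^2|Y_x|^2,$$

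where $\omega_x=P(w=x\mid Y)$. From $E\exp(\chi_h^2/4)=2^{h/2}$, the first term has expectation at most $\log(b2^{h/2})/32\le h/5$. The likelihood ratio of a block is at most $16^h$. By Lemma 4.2, the second term has expectation at most $12h\,16^h/(b-1)\le1$.

Thus (4.4) has expectation at most $h/5+2$, and the regret is at least $4h/5-3$. For general $n$, take the largest admissible $h$ and add coordinates of variance zero. Q.E.D.

The theorem applies in particular to maximum likelihood, restricted maximum likelihood, Mallows' $C_p$ and generalized cross validation.

## 5. NONCOMMUTING COMPONENTS

THEOREM 5.1. *For every sufficiently large $n$ there are nonnegative $n\times n$ matrices $V_1,V_2$ for which every estimator has regret at least $c\log n$.*

*Proof.* It suffices to treat $n=2b$. Let $e_1,\dots,e_b$ be the standard basis of $\mathbb R^b$, and let $e_0=0$. For $\eta>0$ set

$$\alpha_j=(e_j,\ \eta(e_j-e_{j-1})),\qquad\alpha'_j=(e_j,\ 0),$$

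$$V_1=\sum_jB^{1-2j}\alpha_j\alpha_j^T,\qquad V_2=\sum_jB^{2j-1}\alpha'_j\alpha_j'^T,\qquad\theta(w)=(B^{2w},B^{-2w}).$$

In $V_{\theta(w)}$, the $b$ vectors $\alpha_j$ with $j\le w$ and $\alpha'_j$ with $j>w$ have coefficients at least $B$. The other vectors have coefficients at most $1/B$. Comparing the BLUP with the projection onto the span of the former gives $D(\theta(w))\le b+O(1/B)$.

Let $w$ be uniform on $\{1,\dots,b\}$, let $\epsilon$ be a random sign, and let $\xi$ be standard normal in $\mathbb R^b$, all independent. With $z^2=\frac12\log b$, put

$$\zeta_j=\epsilon z/\eta+\xi_j/\sqrt\eta,\qquad\mu=\sum_{j\le w}\zeta_j\alpha_j+\sum_{j>w}\zeta_j\alpha'_j.$$

This prior does not depend on $B$, and Lemma 4.1 applies for all large $B$.

The first half of $\mu$ is $\zeta$. Given $(\epsilon,w,Y)$, its covariance is $(I_b+\eta I_b+O(\eta^2))^{-1}$. The Bayes risk of this half is therefore at least $b-o(1)$ as $\eta\to0$.

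The second half of $\mu$ is

$$\epsilon ze_w+\sqrt\eta\sum_{j\le w}\xi_j(e_j-e_{j-1}).$$

Reveal $(\epsilon,\xi)$. Then $w$ is still uniform, and the first half of $Y$ carries no information about it. The Bayes risk of a uniform prior on $b$ normal means is continuous in those means. By Fatou's lemma, the lower limit of the Bayes risk of this half is at least that of the uniform prior on $\{ze_w\}$. The latter equals $z^2(1-E\omega_w)$, where $\omega_w$ is the posterior probability of the true index. Lemma 4.2 gives $E\omega_w\le6e^{z^2}/(b-1)$.

Taking $\eta$ small and then $B$ large, every estimator has regret at least

$$\frac12\Big(1-\frac{6\sqrt b}{b-1}\Big)\log b-1.$$

This is at least $c\log n$ for large $b$. Q.E.D.

The last step is the familiar logarithmic cost of locating a spike (compare Donoho and Johnstone, 1994). The construction places that problem inside a model with only two variance components.

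## 6. EXAMPLES AND DISCUSSION

Three settings in which Corollary 2.4 applies are described below. The errors are white and Gaussian in each.

EXAMPLE 1 (Linear mixed-effects models). In a complete balanced crossed or nested classification with a fixed general mean, the covariance matrices of the random factors commute with each other and with $\Pi$. The corollary holds whatever the distribution of the factors.

EXAMPLE 2 (Wavelet regression). Let $A$ be the identity, and treat the scaling coefficients in an orthonormal wavelet basis as fixed effects. Let the wavelet coefficients be uncorrelated, with variances $\sigma^2\sum_j\theta_ja_{ij}$. The profiles $a_{\cdot j}$ may overlap arbitrarily. For instance, they may describe different degrees of smoothness on overlapping regions. If $\sigma^2=1/N$, the integrated squared error of the estimator exceeds that of the oracle, in expectation, by at most

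$$C\,\frac kN\log\log(16+D(\theta)/k).$$

EXAMPLE 3 (Convolution). Let $A$ be a convolution on the circle, let the $\mathscr W_j$ be stationary, and let the fixed effect be a constant. The Fourier basis diagonalizes all the components. Apart from the trace class assumption, no regularity of the spectra or of the transfer function is needed. The conclusion concerns $Af$, and it makes no assertion about the deconvolution error in $f$.

The results give the following picture of the worst-case regret, in units of $\sigma^2$. The first line is due to Bellec and Yang (2019).

| Model | Estimators | Order of the regret |
|---|---|---|
| One component | All | $1$ |
| $2\le k\le n$ commuting components | All | $k\log\log(16n/k)$ |
| Two commuting components | Empirical BLUPs | at least $\log n$ |
| Two arbitrary components | All | at least $\log n$ |

The lower bounds use very widely spread eigenvalues and heavy-tailed random effects, so a particular model may have a smaller regret. The constants in the upper bound are large, and no efficient algorithm for (2.2) is claimed. The exact leading constant in Theorem 4.3 remains open.

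## REFERENCES

1. E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, Searching for a trail of evidence in a maze, *Ann. Statist.* **36** (2008), 1726–1757.
2. P. C. Bellec, Optimal bounds for aggregation of affine estimators, *Ann. Statist.* **46** (2018), 30–59.
3. P. C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517, 2019.
4. O. Catoni, "Statistical Learning Theory and Stochastic Optimization," Lecture Notes in Mathematics 1851, Springer, Berlin, 2004.
5. E. Chernousova, Y. Golubev, and E. Krymova, Ordered smoothers with exponential weighting, *Electron. J. Statist.* **7** (2013), 2395–2419.
6. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, Uniform sampling for matrix approximation, *in* "Innovations in Theoretical Computer Science," pp. 181–190, 2015.
7. A. S. Dalalyan and J. Salmon, Sharp oracle inequalities for aggregation of affine estimators, *Ann. Statist.* **40** (2012), 2327–2355.
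8. K. Das, J. Jiang, and J. N. K. Rao, Mean squared error of empirical predictor, *Ann. Statist.* **32** (2004), 818–840.
9. D. L. Donoho and I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, *Biometrika* **81** (1994), 425–455.
10. E. I. George, Minimax multiple shrinkage estimation, *Ann. Statist.* **14** (1986), 188–205.
11.(...) D. Harville, Extension of the Gauss–Markov theorem to include the estimation of random effects, *Ann. Statist.* **4** (1976), 384–395.
12. S.-Y. Huang and H. H.-S. Lu, Extended Gauss–Markov theorem for nonparametric mixed-effects models, *J. Multivariate Anal.* **76** (2001), 249–266.
13. R. N. Kackar and D. A. Harville, Approximations for standard errors of estimators of fixed and random effects in mixed linear models, *J. Amer. Statist. Assoc.* **79** (1984), 853–862.
14. A. Kneip, Ordered linear smoothers, *Ann. Statist.* **22** (1994), 835–866.
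15. G. Leung and A. R. Barron, Information theory and mixing least-squares regressions, *IEEE Trans. Inform. Theory* **52** (2006), 3396–3410.
16. N. G. N. Prasad and J. N. K. Rao, The estimation of the mean squared error of small-area estimators, *J. Amer. Statist. Assoc.* **85** (1990), 163–171.
17. C. M. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.* **9** (1981), 1135–1151.
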